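\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
\large\sc A Counting Proof of Kobylkin's Theorem\\ on Minimal Committees of Polygonal Systems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}

We consider inconsistent plane systems of strict linear inequalities that have a committee. Kobylkin constructed a minimal committee and found its size when the unit normals of the inequalities are distinct and each boundary line carries a side of one convex polygon. A short self-contained proof of this theorem is given. Minimality follows by counting votes on a single subsystem of $q$ inequalities, of which no point satisfies more than $(q+1)/2$. Kobylkin's criterion for a committee of three members, which needs no polygon, is deduced from Helly's theorem.

\section{INTRODUCTION}

We study solutions by majority vote of a system
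\begin{equation}\label{sys}
(c_j,h)>b_j,\quad j=1,\ldots,m,\qquad c_j,h\in\mathbb R^2,\quad |c_j|=1 .
\end{equation}
A point {\it votes} for each inequality that it satisfies.

\medskip
{\bf Definition 1.} A list of $N$ points, not necessarily distinct, is a {\it committee} of (\ref{sys}) if every inequality gets more than $N/2$ votes from it. The committee is {\it minimal} if $N$ is as small as possible.

\medskip
Throughout, (\ref{sys}) is inconsistent and has a committee. Two majorities always overlap, so any two of its inequalities have a common solution.

\medskip
{\bf Definition 2.} System (\ref{sys}) is {\it polygonal} if the $c_j$ are distinct and the lines $(c_j,h)=b_j$ are the side lines of a convex, possibly unbounded, polygon $M_0$ with $m$ sides.

\medskip
{\bf Problem.} Determine a minimal committee of a polygonal system, and decide when a general system (\ref{sys}) has a committee of three members.

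\medskip
Committees go back to Ablow and Kaylor \cite{AK}. The homogeneous plane case is solved in \cite{Maz}; see \cite{MK} for the complexity of the general problem. Both parts of the problem above were settled by Kobylkin \cite[Theorems 5.1 and 4.1]{K}, and we know of no other proofs. His proof of the polygon theorem passes to the polar polygon and counts votes in three cases, subtracting repeated members each time. For minimality it sorts the members of an arbitrary committee into types. That step uses marked maximal consistent subsystems, the solution of the homogeneous case, and a further cited result on committees.

Our proof needs none of these tools. The normals of the relevant sides fall into an odd number $t$ of clusters, which contain $g$ gaps in all. The committee has one member per cluster and two per gap. A subsystem with one inequality per cluster and two per gap shows that no smaller committee exists. This argument occupies Sections 2, 3 and 5. Section 4, on three members, is independent of them. The two theorems keep their numbers from \cite{K}.

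The coloring, the extension of the system, the algorithm, and the view of a member as a piece of the boundary are taken from \cite{K}. The odd alternation in Proposition 2.2 is familiar from the homogeneous case and from plane Gale diagrams \cite[Section 6.3]{G}. Counting votes on a subsystem is also a standard device. The simplification comes from pairing the members by gaps and from finding a subsystem on which the count is sharp.

\section{REPRESENTATION OF A POLYGONAL\\ SYSTEM ON THE CIRCLE}

\begin{center}{\sc The extended system}\end{center}

Let (\ref{sys}) be polygonal, and translate it so that $0\in\operatorname{int}M_0$. An inequality and its side are {\it black} if $b_j>0$ and {\it red} if $b_j<0$. The outer normal of the side is then $c_j$ or $-c_j$, respectively.

For each black inequality in turn, append a red one $(c_j,h)>b'_j$, $b'_j<0$, whose line adds a side to the polygon and destroys none. To see that this is possible, note that no side yet has outer normal $-c_j$: a black one would be inconsistent with the $j$th inequality, and a red one would repeat $c_j$. So on the current polygon $(c_j,h)$ is either minimal at a single vertex or unbounded below. In the first case take $b'_j$ slightly above the minimum. In the second take it below the values at all vertices.

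The new inequalities follow from the old ones, so the committees do not change. Let $M$ be the resulting polygon and $U$ the set of its outer unit normals. Write $U=A\cup B$, where $A$ is black and $B$ is red; thus $-A\subseteq B$. The side with normal $u$ lies on a line $l_u=\{f_u=0\}$, where
$$f_u(h)=(u,h)-d_u,\qquad d_u>0 .$$
We identify $u$ with its inequality, whose solution set is
$$D_u=\{f_u>0\}\ \text{ for }u\in A,\qquad D_u=\{f_u<0\}\ \text{ for }u\in B .$$
We have $|A|\geq2$, since otherwise $0$, or a point just outside the only black side, would solve the system. As $U$ contains two antipodal pairs, $M$ is bounded. Its neighboring sides correspond to consecutive points of $U$ on the unit circle.

\begin{center}{\sc Points as arcs}\end{center}

Denote by $[u,w]$ the closed counterclockwise arc from $u$ to $w$, with $[u,u]=\{u\}$. An arc is {\it short} if its length is less than $\pi$.

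\medskip
{\bf Proposition 2.1.} {\it For every $h$, the set $V(h)=\{u\in U:f_u(h)\geq0\}$ is empty or equals $U\cap I$ for a short arc $I$ with ends in $U$. The equality $f_u(h)=0$ can hold only at the ends of $I$.}

{\bf Proof.} The set $V(h)$ lies in the open semicircle $(u,h)>0$. Let $I=[u,w]$ be the smallest arc of this semicircle containing it. If $v\in U$ is strictly inside $I$, then $v=\alpha u+\beta w$ with $\alpha,\beta>0$. The function $f_v-\alpha f_u-\beta f_w$ is constant, and it is positive at the midpoint of the side $v$. Hence $f_v(h)>0$. \hfill$\square$

\begin{center}{\sc Clusters and gaps}\end{center}

Read the points of $A\cup(-A)$ around the circle. The arc spanned by a maximal run of points of $A$ is a {\it cluster}. Let $C_i=[s_i,e_i]$, with $i$ taken modulo $t$, be the clusters in counterclockwise order.

\medskip
{\bf Proposition 2.2.} {\it The clusters are short, their number $t=2r+1$ is odd, and $-C_i$ lies between $C_{i+r}$ and $C_{i+r+1}=C_{i-r}$.}

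{\bf Proof.} The arcs $C_i$ and their antipodes are disjoint, hence short, and the two kinds alternate. The half-turn preserves the cyclic order of these $2t$ arcs, fixes none and has order two. So it shifts them by $t$ places. It exchanges the two kinds, so $t=2r+1$ is odd, and $2r+1$ places after $C_i$ is one place after $C_{i+r}$. \hfill$\square$

\medskip
A {\it gap} is a maximal run of red points in $U$. Exactly one gap separates each cluster from the next; we call these $t$ gaps {\it outer}. The others lie inside clusters and are {\it inner}. Let $g$ be their number. The number $p$ of pairs of neighboring sides of $M$ with different colors is
\begin{equation}\label{p}
p=2t+2g .
\end{equation}
For a black point $a\in C_i$ put
$$F(a)=[a,e_{i+r}],\qquad G(a)=[s_{i-r},a].$$
By Proposition 2.2 these arcs are short, and they contain exactly the black points of the semicircles $[a,-a]$ and $[-a,a]$, respectively.

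\section{THE ALGORITHM AND ITS OUTPUT}

In our notation the construction of \cite{K} for a polygonal system is as follows.

\medskip
{\bf Algorithm.} Do the following for each of the $p$ pairs of neighbors $a\in A$, $b\in B$. Take the open ray $R=D_b\cap l_a$, which starts at the common vertex of the two sides and runs along the side $a$. Intersect the sets $D_u\cap l_a$ over all $u$ for which $D_u\cap R$ is a ray. The result is a ray $D_w\cap l_a$; let $h$ be its vertex. Choose $\bar h\in D_a\cap D_w$ so near to $h$ that it lies in every $D_u$ containing $h$.

Form $\bar K$ by keeping one point $\bar h$ for each distinct vertex $h$.

\medskip
Say that a point {\it realizes} an arc if it votes for all black points in the arc and all red points outside it.

\medskip
{\bf Proposition 3.1.} {\it The collection $\bar K$ has $t+2g$ members. They realize the following arcs:

(a) $[s_i,e_{i+r}]$, for each of the $t$ indices $i$;

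(b) $G(a)$ and $F(a')$, for each inner gap, where $a$ and $a'$ are the black points just before and just after it.}

{\bf Proof.} Assign to the pair $(a,b)$ the arc $J=F(a)$ if $b$ precedes $a$, and $J=G(a)$ if $b$ follows $a$. We first show that $\bar h$ realizes $J$. By symmetry let $J=F(a)=[a,a^*]$.

At the start of $R$ we have $f_u<0$ for $u\neq a,b$. Along $R$ the function $f_u$ increases exactly when $u$ is strictly inside $[a,-a]$. So a red half-plane meeting $R$ in a ray contains $R$, and a black $D_u$ meets $R$ in a ray exactly when $u\in J\setminus\{a\}$.

If $a^*=a$, then $w=b$ and $h$ is the start of $R$. If $a^*\neq a$, apply Proposition 2.1 at the point $l_a\cap l_{a^*}$. There $f_u>0$ for $u$ strictly inside $J$, and $f_u<0$ for $u$ outside $J$, in particular for $u=b$. So this point lies on $R$, and $D_{a^*}$ is the last half-plane that $R$ enters. Thus $w=a^*$ and $h=l_a\cap l_{a^*}$. In both cases $h$ lies only on the lines $l_a$ and $l_w$, and the signs just found show that $\bar h$ realizes $J$.

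Two pairs therefore give the same $h$ exactly when they give the same set $\{a,w\}$. If $w$ is red, this set determines the pair. Otherwise it consists of the two ends of $J$, and a repetition means that $J$ occurs both as an $F$ and as a $G$. The arcs that do so are $F(s_i)=G(e_{i+r})$, whose ends are distinct because $|A|\geq2$. So the $2t$ pairs at outer gaps give the $t$ members (a), and the remaining $2g$ pairs give the members (b). \hfill$\square$

\section{COMMITTEES OF THREE MEMBERS}

In this section (\ref{sys}) need not be polygonal. We use Helly's theorem for $d=1,2$: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do. The next proposition replaces the iterative search for marked subsystems in \cite{K}. Its extremal choice is a variant of a standard one; compare \cite[Section 8.1]{Mat}.

\medskip
{\bf Proposition 4.1.} {\it Let $H_1,\ldots,H_m$ be closed half-planes that meet pairwise and have no common point. For any segment $\sigma$, possibly a single point, there are a set $W=H_i\cap H_j$ disjoint from $\sigma$ and a point $x\in W$ that belongs to every $H_k$ meeting $W$.}

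{\bf Proof.} By Helly's theorem on the line, some $H_i\cap H_j$ misses $\sigma$. A line separates the two strictly, so some large closed disk contains $\sigma$ and misses $H_i\cap H_j$. Expand this disk about its center until it first meets all the pairwise intersections. The final disk $Z$ touches one of them, $W$, at a single point $x$, and $W$ misses $\sigma$. Suppose $H_k$ meets $W$. Among $Z$, $H_k$ and the two half-planes defining $W$, any three have a common point. By Helly's theorem all four do, and that point is $x$. \hfill$\square$

\medskip
{\bf Theorem 4.1 (Kobylkin).} {\it An inconsistent system (\ref{sys}) that has a committee has a minimal committee of three members if and only if among any five of its inequalities some four are consistent.}

{\bf Proof. Necessity.} Five inequalities receive at least ten votes from three members, so one member casts at least four.

{\bf Sufficiency.} The hypothesis extends to lists of five inequalities with repetitions. Indeed, let the $j$th occur twice. Two of the other three entries have normals $c$ with $(c,v)\geq0$ for the same nonzero $v\perp c_j$. Take these two and both copies of the $j$th. Those with $(c,v)=0$ have a common solution by Helly's theorem on the line. Moving it far in the direction $v$ satisfies the rest as well.

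Put $H_j=\{h:(c_j,h)\geq b_j+\varepsilon\}$, with $\varepsilon>0$ so small that all consistent subsystems stay consistent. Apply Proposition 4.1 three times, obtaining $(W_1,x_1)$ from an arbitrary $\sigma$, then $(W_2,x_2)$ from $\sigma=\{x_1\}$, and $(W_3,x_3)$ from the segment joining $x_1$ and $x_2$. For $i<j$ the sets $W_i$ and $W_j$ are disjoint. Otherwise both half-planes defining $W_j$ would meet $W_i$ and hence contain $x_i$, whereas $x_i\notin W_j$.

We finish as in \cite{K}. List any $H_k$ together with the four half-planes defining $W_i$ and $W_j$. Four of the five have a common point, so $H_k$ meets $W_i$ or $W_j$, and it contains $x_i$ or $x_j$. Thus $H_k$ misses at most one of $x_1,x_2,x_3$, and these points form a committee. It is minimal, because a committee of one or two members would consist of solutions of (\ref{sys}). \hfill$\square$

\section{A MINIMAL COMMITTEE\\ OF A POLYGONAL SYSTEM}

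{\bf Theorem 5.1 (Kobylkin).} {\it Let (\ref{sys}) be an inconsistent polygonal system that has a committee. Then $\bar K$ is a minimal committee of (\ref{sys}). It has $p-q_0$ members, where $q_0$ is the size of a minimal committee of the black subsystem.}

\medskip
{\bf Proof.} By Proposition 3.1, $\bar K$ has $q=t+2g$ members. A majority of them is $(q+1)/2=r+g+1$.

\medskip
{\bf Step 1. $\bar K$ is a committee.} The arc $[s_i,e_{i+r}]$ covers $r+1$ consecutive clusters and the $r$ outer gaps between them. So a point of a cluster lies in exactly $r+1$ of the $2r+1$ arcs (a), and a point of an outer gap in exactly $r$. The members (a) therefore give at least $r$ votes to each point of an inner gap, and at least $r+1$ to every other point of $U$.

The two arcs $[s_{i-r},a]$ and $[a',e_{i+r}]$ of an inner gap in $C_i$ are disjoint, cover $A$, and both miss that gap. Their two members give at least one vote to every point of $U$, and two votes to each point of that gap. Summing over the $g$ inner gaps, we see that every inequality gets at least $r+g+1$ votes.

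\medskip
{\bf Step 2. No committee is smaller.} Form $S\subseteq U$ by taking the first point $s_i$ of each cluster and, for each inner gap, one of its red points and the black point just after the gap. Then $|S|=q$, exactly $g$ points of $S$ are red, and the colors of $S$ alternate within each cluster.

A point $h$ can vote only for black points in $V(h)$ and red points outside $V(h)$. So the number of its votes in $S$ is at most
$$g+|S\cap A\cap V(h)|-|S\cap B\cap V(h)| .$$
By Proposition 2.1, $V(h)$ is empty or is cut out by a short arc $I$. Two short arcs that meet do so in an arc, so by alternation each cluster meeting $I$ contributes at most $1$ to the difference above. Moreover, $I$ meets at most $r+1$ clusters: if its first point in a cluster is $u\in C_i$, then it ends before $-u$, hence before $C_{i+r+1}$. Thus $h$ casts at most $g+r+1=(q+1)/2$ votes in $S$.

In a committee of $N$ members each inequality of $S$ gets at least $(N+1)/2$ votes. Hence
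\begin{equation}\label{count}
q\,\frac{N+1}{2}\leq N\,\frac{q+1}{2},\qquad\text{that is,}\qquad q\leq N .
\end{equation}

{\bf Step 3. The formula.} By Step 1, the $t$ members (a) form a committee of the black subsystem. No point votes for more than $r+1=(t+1)/2$ of the $t$ black points $s_i$, since a short arc meets at most $r+1$ clusters. The count (\ref{count}), with $t$ in place of $q$, gives $q_0=t$. By (\ref{p}), $q=p-t=p-q_0$. \hfill$\square$

\medskip
{\bf Corollary 5.1.1.} {\it Under the hypotheses of Theorem 5.1, the size of a minimal committee is the largest $n$ for which (\ref{sys}) has $n$ inequalities of which no point satisfies more than $(n+1)/2$.}

{\bf Proof.} Every such $n$ is a lower bound, by the count (\ref{count}). The set $S$ attains it. This set belongs to the original system, because the appended sides have normals in $-A$, outside the clusters. \hfill$\square$

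\medskip
{\bf Example.} Take five lines tangent to the unit circle, with black normals at $0^\circ$, $20^\circ$, $130^\circ$, $250^\circ$ and a red normal at $10^\circ$. Then $t=3$, $g=1$, $p=8$ and $q=5$. The arcs (a) are $[0^\circ,130^\circ]$, $[130^\circ,250^\circ]$ and $[250^\circ,20^\circ]$. The arcs (b) are $[250^\circ,0^\circ]$ and $[20^\circ,130^\circ]$. Here $S$ is the whole original system.

\section{CONCLUSIONS}

Both minimal committee theorems of \cite{K} have been proved in their original generality, including the minimality of the particular collection $\bar K$. The polygon theorem rests on two elementary facts about arcs and a count of votes, which also exhibits a subsystem certifying minimality. The criterion for three members rests on Helly's theorem. The separate algorithm of \cite{K} for general plane systems is not needed for either theorem and has not been analyzed here.

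\end{document}
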